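# Even Spacing versus Block Booking for Scheduled Arrival Processes with Unpunctuality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a constant-rate queue, at load below one, fed by scheduled arrivals with i.i.d. unpunctuality. We ask which periodic schedule maximizes the many-sources decay rate of the overflow probability. If customers are never early and their lateness has a completely monotone density, even spacing is the unique optimum at every overflow level. If the density $f$ is continuous and positive, with $-\log f(x)\sim\gamma|x|^\beta$ in both tails, even spacing is optimal to leading order at high levels if and only if $\beta\le1$. For Gaussian unpunctuality and load at most $3(2-\sqrt2)/4\approx0.439$, we find the optimum to leading order at high levels. It books customers in blocks whose size is three quarters of the level, and it improves on even spacing by the factor $81/64$. For Laplace unpunctuality, even spacing is strictly suboptimal at all sufficiently high levels.

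## 1. Introduction

A large clinic can hand out its appointments in different ways. It can invite a whole group on the hour, or give each person a separate time and spread these times evenly. If everybody is punctual, the second rule clearly produces less congestion. When people arrive early or late they overtake one another, and the comparison is no longer obvious.

This choice is implicit in the model of Della Corte and Mandjes [DM26]. There, one source generates arrivals at the times $k\Delta+T_k$, $k\in\mathbb Z$, where the $T_k$ are i.i.d., and the queue is fed by many independent copies of this source. The copies share the grid $\Delta\mathbb Z$, so together they form a block schedule. Shifting them relative to each other leaves the load unchanged, and shifting them uniformly gives even spacing. In this paper we ask whether the sources should be staggered and, more generally, which periodic schedule makes a workload overflow least likely.

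We compare schedules through the exponential decay rate of the overflow probability as the number of sources grows, a criterion that goes back to [BD95] among others. For the block schedule, [DM26] proves a sample-path large deviations principle (LDP) and identifies a tilted path to overflow. A single evenly spaced source is analyzed in [ACGX22] for Pareto perturbations, and in [LGNS18] for exponential lateness, which is Kendall's late arrivals problem. In these works the schedule is given.

Two lines of work concern the choice of the arrival pattern. The first is the principle that determinism minimizes waiting [Hum82, Haj83]. It favors even spacing, but it is a statement about actual arrival times. The second, and the closest to our question, is the work of Lipscomb, Liu and Kulkarni [LLK24]. They optimize the appointments of unpunctual patients over a finite session in the fluid limit, and observe numerically that blocks often appear. Our horizon is infinite and our load is below one. Even spacing then produces no queue on the fluid scale, so a fluid analysis cannot detect an improvement on it.

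We show that the answer depends on the unpunctuality distribution.

- For pure lateness with a completely monotone density, even spacing strictly beats every other periodic schedule, at every level (Theorem 5.1).
- For continuous positive densities with two-sided tails $e^{-(\gamma+o(1))|x|^\beta}$, there is a transition at $\beta=1$. For $\beta\le1$, even spacing is asymptotically optimal at high levels. For $\beta>1$, blocks proportional to the level beat it by a constant factor, at every load below one (Theorem 5.2).
- For Gaussian unpunctuality and load at most $3(2-\sqrt2)/4$, a block schedule is asymptotically the best of all periodic schedules at high levels, and the factor is $81/64$ (Theorem 5.3).
- For the Laplace example of [DM26], where $\beta=1$, a small periodic modulation beats even spacing at all sufficiently high levels (Theorem 6.1).

We are not aware of earlier results on this optimization problem.

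Section 2 collects the two standard results that we use. Section 3 describes the model, and Section 4 gives the decay rate and relates it to a transport problem. The main theorems are stated and proved in Section 5. Section 6 treats Laplace and double Pareto unpunctuality. Three proofs are deferred to the appendices.

## 2. Preliminaries

We write $x_+=\max\{x,0\}$, and $\{x\}$ for the fractional part of $x$.

### 2.1. Large deviations

We use the following case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. Let $X_n$ be real random variables with $\frac1n\log\mathbb Ee^{n\theta X_n}\to\Lambda(\theta)$ for all $\theta\in\mathbb R$, where $\Lambda$ is finite and differentiable. If $J(x):=\sup_{\theta\ge0}\{\theta x-\Lambda(\theta)\}$ is finite for all $x$, and hence continuous, then $\frac1n\log\mathbb P(X_n>x)\to-J(x)$.

### 2.2. Completely monotone densities

A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a nonnegative measure. The completely monotone probability densities are the mixtures of exponential densities. They include the Pareto density $\alpha(1+x)^{-\alpha-1}$, and the gamma and Weibull densities with shape parameter at most one. All of them are continuous, positive and strictly decreasing.

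The Laplace transform $\hat f$ of such a density is a Stieltjes function, so $1/\hat f$ is a complete Bernstein function [SSV12, Theorem 7.3]. This means that
$$\frac1{\hat f(\lambda)}=1+q\lambda+\int_0^\infty(1-e^{-\lambda y})\,m(y)\,dy,$$
where $q\ge0$ and $m$ is completely monotone, possibly zero, with $\int_0^\infty\min\{1,y\}m(y)\,dy<\infty$. Put $k(x):=1+\int_x^\infty m(y)\,dy$ for $x>0$. Then $(q+\hat k(\lambda))\hat f(\lambda)=1/\lambda$, that is,
$$qf+k*f=1\qquad\text{on }(0,\infty).\tag{2.1}$$
This identity is familiar from the theory of scale functions of Lévy processes; see [KR08, Section 5].

## 3. Model and Assumptions

### 3.1. Schedules

We normalize the booking rate to one.

**Definition 3.1.** A *schedule* is a measure $\mu$ on $\mathbb R$ that has some period $\Delta>0$ and satisfies $\mu((0,\Delta])=\Delta$. The *even schedule* $\mu_0$ is Lebesgue measure. For $\Delta>0$, the *block schedule* is $\mu_\Delta:=\Delta\sum_{j\in\mathbb Z}\delta_{j\Delta}$.

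Every interval $U$ satisfies
$$\mu(U)\le|U|+\Delta.\tag{3.1}$$
Let $M$ be the right-continuous distribution function of $\mu$ with $M(0)=0$, and set $\xi(v):=\inf\{u:M(u)\ge v\}$. The function $\xi$ is nondecreasing and left-continuous, $\xi(v)-v$ is periodic, and $\mu$ is the image of Lebesgue measure under $\xi$.

### 3.2. Arrivals and workload

Let $(T_j)_{j\in\mathbb Z}$ be i.i.d. with distribution function $F$ and density $f$. In the $n$-th system, customer $j$ has appointment time $\xi(j/n)$ and brings work $1/n$. The server works at a fixed rate $c>1$, so the load is $1/c$. The input and the steady-state workload are
$$\bar A^{(n)}(s,t]:=\frac1n\sum_{j\in\mathbb Z}\mathbf 1_{\{s<\xi(j/n)+T_j\le t\}},\qquad Q^{(n)}(t):=\sup_{s\le t}\bigl(\bar A^{(n)}(s,t]-c(t-s)\bigr).$$
If $n\Delta$ is an integer, the schedule $\mu_\Delta$ gives $n\Delta$ independent copies of the source of [DM26]. The schedule $\mu_0$ gives the same copies, with the $i$-th one shifted by $i/n$.

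### 3.3. Assumptions on the unpunctuality

Throughout, $f$ is positive on some half-line. The main results concern two classes of densities.

**Assumption 3.2** (Completely monotone lateness). The density $f$ vanishes on $(-\infty,0]$ and is completely monotone on $(0,\infty)$.

**Assumption 3.3** (Two-sided tails of order $\beta$). The density $f$ is continuous and positive on $\mathbb R$, and $-\log f(x)\sim\gamma|x|^\beta$ as $|x|\to\infty$, for some $\beta,\gamma>0$.

## 4. Many-sources scaling and the decay rate

### 4.1. The decay rate

A customer booked at time $u$ arrives in the window $(s,t]$ with probability $p_{s,t}(u):=F(t-u)-F(s-u)$. Following [DM26], we introduce the periodicized density $\rho_\mu(t):=\int f(t-u)\,\mu(du)$. By Tonelli's theorem and (3.1),
$$\int p_{s,t}\,d\mu=\int_s^t\rho_\mu(v)\,dv\le t-s+\Delta.\tag{4.1}$$
Define
$$\Lambda^\mu_{s,t}(\theta):=\int\log\bigl(1+(e^\theta-1)p_{s,t}\bigr)\,d\mu,\qquad J^\mu_{s,t}(x):=\sup_{\theta\ge0}\{\theta x-\Lambda^\mu_{s,t}(\theta)\},$$
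and, for a level $a>0$,
$$I_\mu(a):=\inf_{s<t}J^\mu_{s,t}\bigl(a+c(t-s)\bigr).\tag{4.2}$$
The next result adapts the formula of [BD95] to periodic input. Its proof is standard and is given in Appendix A.

**Proposition 4.1.** *For every schedule $\mu$ with period $\Delta$ and every $a>0$,*
$$\lim_{n\to\infty}\frac1n\log\mathbb P\Bigl(\sup_{0\le t\le\Delta}Q^{(n)}(t)>a\Bigr)=-I_\mu(a).$$
*The supremum defining $J^\mu_{s,t}(x)$ is attained when $s<t$, the infimum in (4.2) is attained, and $I_{\mu_0}(a)>0$.*

Our aim is to compare
$$I_0(a):=I_{\mu_0}(a)\qquad\text{and}\qquad I^*(a):=\sup_\mu I_\mu(a),$$
where the supremum runs over all schedules, of all periods.

For $\lambda>0$, define the *dilation* $\mu^{[\lambda]}$ by $\mu^{[\lambda]}(\lambda U):=\lambda\mu(U)$. Replacing $(\mu,T_j,a)$ by $(\mu^{[\lambda]},\lambda T_j,\lambda a)$ multiplies (4.2) by $\lambda$. A high level is therefore equivalent to small unpunctuality at a fixed level.

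For $\theta\ge0$ we have $\log(1+(e^\theta-1)p)\ge(\theta+\log p)_+$. Hence
$$J^\mu_{s,t}(x)\le-\int\log p_{s,t}\,d\nu\qquad\text{whenever }0\le\nu\le\mu\text{ and }\nu(\mathbb R)=x.\tag{4.3}$$

### 4.2. A transport problem

Fix $\beta>0$ and $s\le t$. Put $\tau:=t-s$, and let $d(u)$ be the distance from $u$ to $[s,t]$. The cost of moving mass $x$ into this interval is
$$W_\mu(s,t;x):=\min\Bigl\{\int d^\beta\,d\nu:\ 0\le\nu\le\mu,\ \nu(\mathbb R)=x\Bigr\}.$$
The minimum is attained by taking the nearest mass first. By the layer-cake formula,
$$W_\mu(s,t;x)=\max_{D\ge0}\int_0^D\bigl(x-\mu([s-r,t+r])\bigr)\beta r^{\beta-1}dr=\max_{\theta\ge0}\Bigl\{\theta x-\int(\theta-d^\beta)_+\,d\mu\Bigr\}.\tag{4.4}$$
With $\kappa_\beta:=2^{-\beta}/(\beta+1)$, this and (3.1) give
$$W_{\mu_0}(s,t;x)=\kappa_\beta(x-\tau)_+^{\beta+1},\qquad W_\mu(s,t;x)\ge\kappa_\beta(x-\tau-\Delta)_+^{\beta+1}.\tag{4.5}$$
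Set
$$\overline W_\mu(x):=\inf_tW_\mu(t,t;x),\qquad \underline W_\mu(a):=\inf_{s\le t}W_\mu\bigl(s,t;a+c(t-s)\bigr).$$
Both quantities are multiplied by $\lambda^{\beta+1}$ when the schedule and the argument are dilated by $\lambda$.

**Lemma 4.2.** *Let Assumption 3.3 hold and let $\varepsilon\in(0,1)$. There is a constant $C=C(f,c,\varepsilon)$ such that, for all $a\ge1$ and all schedules $\mu$,*
$$I_\mu(a)\le(1+\varepsilon)\gamma\,\overline W_\mu(a+c)+Ca.$$
*If $\mu$ has a period $\Delta\le a$, then also*
$$I_\mu(a)\ge(1-\varepsilon)\gamma\,\underline W_\mu(a)-Ca.$$

*Proof.* We have $p_{t,t+1}(u)\ge\min\{f(x):|x|\le|u-t|+1\}$. Hence $-\log p_{t,t+1}(u)\le(1+\varepsilon)\gamma|u-t|^\beta+C_0$, and the upper bound follows from (4.3).

For the lower bound, put $\gamma':=(1-\varepsilon/2)\gamma$ and $\delta:=\varepsilon\gamma/4$. Then $p_{s,t}\le\mathbb P(|T_0|\ge d)\le C_1e^{-(\gamma'+\delta)d^\beta}$. For $\theta\ge0$, it follows that
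$$1+(e^\theta-1)p_{s,t}\le e^{(\theta-\gamma'd^\beta)_+}\bigl(1+C_1e^{-\delta d^\beta}\bigr).$$
By (3.1), $\int e^{-\delta d^\beta}d\mu\le\tau+\Delta+C_2$. Writing $W:=W_\mu(s,t;a+c\tau)$, we obtain from (4.4) that
$$J^\mu_{s,t}(a+c\tau)\ge\gamma'W-C_1(\tau+a+C_2).$$
By (4.5), $W\ge\kappa_\beta((c-1)\tau)^{\beta+1}$. Thus $C_1\tau\le\frac12\varepsilon\gamma W+C_3$, which completes the proof. ∎

## 5. Main results

**Theorem 5.1.** *Let Assumption 3.2 hold. For every $c>1$, every $a>0$ and every schedule $\mu\ne\mu_0$,*
$$I_\mu(a)<I_0(a).$$

**Theorem 5.2.** *Let Assumption 3.3 hold and let $c>1$. As $a\to\infty$, we have $I_0(a)\sim\gamma\kappa_\beta a^{\beta+1}$. Moreover:*

1. *If $\beta\le1$, then $I^*(a)/I_0(a)\to1$.*
2. *If $\beta>1$, there is $\lambda=\lambda(\beta,c)\in(0,1)$ such that the block schedules $\mu_{\lambda a}$ satisfy $\liminf_{a\to\infty}I_{\mu_{\lambda a}}(a)/I_0(a)>1$.*

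**Theorem 5.3.** *Let $T_0$ be Gaussian with variance $\sigma^2$, and let $c\ge c_0:=(4+2\sqrt2)/3$. As $a\to\infty$,*
$$I^*(a)\sim I_{\mu_{3a/4}}(a)\sim\frac{27a^3}{512\sigma^2}\sim\frac{81}{64}\,I_0(a).$$
*The optimal shape is unique: if $\mu$ is a fixed schedule that is not a translate of $\mu_{3/4}$, then $\limsup_{a\to\infty}I_{\mu^{[a]}}(a)/I^*(a)<1$.*

The proofs have five parts, carried out in the next five subsections:

1. under Assumption 3.2, we write a truncated window probability as a mixture of window probabilities;
2. we deduce Theorem 5.1 by a maximum principle;
3. we prove Theorem 5.2 through the transport problem;
4. we prove a sharp bound on the quadratic transport cost of any schedule;
5. we show that blocks attain this bound, which gives Theorem 5.3.

### 5.1. A mixture representation

Let Assumption 3.2 hold, and put $P_\ell(v):=F(v)-F(v-\ell)$ for $\ell>0$. Fix $\tau>0$. The function $P_\tau$ vanishes on $(-\infty,0]$, increases strictly to $F(\tau)$ on $[0,\tau]$, and then decreases strictly to zero. For $0<r<F(\tau)$, the equation $P_\tau(v)=r$ therefore has exactly two solutions, $v_1(r)\in(0,\tau)$ and $v_2(r)\in(\tau,\infty)$.

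**Lemma 5.4.** *For $0<r<F(\tau)$, there is a probability measure $\pi_r$ on $(0,\infty)$, whose support contains $v_2(r)$, such that*
$$\min\{P_\tau(v),r\}=\int P_\ell(v)\,\pi_r(d\ell),\qquad v\in\mathbb R.$$

*Proof.* Let $G:=F-\min\{P_\tau,r\}$. This is a distribution function with the bounded density
$$g(v)=f(v)\mathbf 1_{(v_1,v_2)}(v)+f(v-\tau)\mathbf 1_{(v_2,\infty)}(v).$$
With $q$ and $k$ as in (2.1), define $K:=qg+k*g\ge0$. Then $K*f=g*\mathbf 1_{(0,\infty)}=G$. We show that $K$ is nondecreasing and tends to one.

For $v<v_1$, we have $K(v)=0$.

For $v_1<v<v_2$, identity (2.1) at the point $v$ gives
$$K(v)=1-\int_0^{v_1}k(v-x)f(x)\,dx.\tag{5.1}$$
This is nondecreasing in $v$, because $k$ is nonincreasing.

For $v>v_2$, note that $g(x)-f(x-\tau)$ is the derivative of $G(x)-F(x-\tau)=(P_\tau(x)-r)_+$, a function that vanishes outside $(v_1,v_2)$. Subtracting (2.1) at the point $v-\tau$ and integrating by parts, we get
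$$K(v)-1=\int_{v_1}^{v_2}k(v-x)P_\tau'(x)\,dx=-\int_{v_1}^{v_2}m(v-x)\bigl(P_\tau(x)-r\bigr)\,dx.$$
This is nondecreasing in $v$ and tends to zero, because $m$ is nonincreasing and tends to zero.

Finally, $k*g$ is continuous, so the jump of $K$ at $v_2$ equals $q\,(f(v_2-\tau)-f(v_2))\ge0$.

The right-continuous version of $K$ is thus the distribution function of a probability measure $\pi_r$ on $[v_1,\infty)$. The identity $G=K*f$ reads $G(v)=\int F(v-\ell)\,\pi_r(d\ell)$, which is the claimed representation.

If $q>0$, then $\pi_r$ has an atom at $v_2$. If $q=0$, then $m$ is not identically zero and hence is strictly positive. In that case (5.1) is strictly increasing on $(v_1,v_2)$. In both cases $v_2$ lies in the support of $\pi_r$. ∎

### 5.2. Proof of Theorem 5.1

Let $\mu\ne\mu_0$. The function $H(t):=\int_0^t(\rho_\mu(v)-1)\,dv$ is continuous and periodic.

It is not constant. Indeed, the Fourier coefficients of $\rho_\mu$ are those of $\mu$ multiplied by values of the characteristic function of $T_0$. For a mixture of exponentials, the characteristic function has strictly positive real part. So $\rho_\mu=1$ a.e. would force $\mu=\mu_0$.

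As in the classical cycle lemma, we look backwards from a time $t^*$ at which $H$ is maximal. By (4.1),
$$\int P_\ell(t^*-u)\,\mu(du)-\int P_\ell(t^*-u)\,du=H(t^*)-H(t^*-\ell)=:h(\ell).$$
The function $h$ is nonnegative, continuous, periodic and not identically zero.

Fix $\tau,\theta>0$, and let $\phi(p):=\log(1+(e^\theta-1)p)$. Then $\phi'>0$ and $\phi''<0$, and for $0\le p\le F(\tau)$,
$$\phi(p)=\phi'(F(\tau))\,p+\int_0^{F(\tau)}\min\{p,r\}\,|\phi''(r)|\,dr.$$
Since $p_{t^*-\tau,t^*}(u)=P_\tau(t^*-u)$, Lemma 5.4 yields
$$\Lambda^\mu_{t^*-\tau,t^*}(\theta)-\Lambda^{\mu_0}_{0,\tau}(\theta)=\phi'(F(\tau))\,h(\tau)+\int_0^{F(\tau)}\Bigl(\int h\,d\pi_r\Bigr)|\phi''(r)|\,dr.\tag{5.2}$$
All terms on the right are nonnegative. The map $r\mapsto v_2(r)$ is continuous and onto $(\tau,\infty)$, so $h(v_2(r))>0$ for all $r$ in some open interval. For these $r$ we have $\int h\,d\pi_r>0$. Hence (5.2) is strictly positive for all $\tau,\theta>0$.

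Now choose $\tau$ with $I_0(a)=J^{\mu_0}_{0,\tau}(a+c\tau)$, and let $\theta$ attain $J^\mu_{t^*-\tau,t^*}(a+c\tau)$. If $\theta=0$, then $I_\mu(a)=0<I_0(a)$. Otherwise,
$$I_\mu(a)\le\theta(a+c\tau)-\Lambda^\mu_{t^*-\tau,t^*}(\theta)<\theta(a+c\tau)-\Lambda^{\mu_0}_{0,\tau}(\theta)\le I_0(a).\qquad∎$$

### 5.3. Proof of Theorem 5.2

By (4.5), $\overline W_{\mu_0}(a)=\underline W_{\mu_0}(a)=\kappa_\beta a^{\beta+1}$. The asymptotics of $I_0$ follow from Lemma 4.2.

*Proof of (1).* For fixed $v$, the average of $|\xi(y+v)-\xi(y)|$ over a period in $y$ equals $|v|$. Moreover, for each $y$,
$$\overline W_\mu(x)\le\int_{-x/2}^{x/2}|\xi(y+v)-\xi(y)|^\beta\,dv.$$
Since $\beta\le1$, averaging over $y$ and applying Jensen's inequality give $\overline W_\mu(x)\le\kappa_\beta x^{\beta+1}$ for every $\mu$. The upper bound of Lemma 4.2 is uniform in $\mu$, so the claim follows.

*Proof of (2).* By Lemma 4.2 and dilation, it suffices to find one $a>1$ with $\underline W_{\mu_1}(a)>\kappa_\beta a^{\beta+1}$. We can then take $\lambda=1/a$. We show that $a=2j+\frac12$ works for all large integers $j$.

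Consider an interval $[s,t]$ with length $\tau$ and midpoint $y$. By symmetry, we may assume $y\in[0,\frac12]$. Put $X:=a+(c-1)\tau$ and $W:=W_{\mu_1}(s,t;a+c\tau)$, and define
$$B(u):=\tfrac12\bigl(\{u\}^2-\{u\}+\tfrac16\bigr),\qquad E(v):=B(y+v)+B(y-v).$$
The function $B$ is Lipschitz and periodic with mean zero, and $\mu_1([y-v,y+v])=2v-E'(v)$ for a.e. $v>0$. By (4.4) and integration by parts, for every $D>0$,
$$W\ge\int_0^D(X-2r)\beta r^{\beta-1}dr+\beta D^{\beta-1}E\bigl(D+\tfrac\tau2\bigr)-\beta(\beta-1)\int_0^DE\bigl(r+\tfrac\tau2\bigr)r^{\beta-2}dr.$$
Since $B$ has a bounded antiderivative, the last integral is $O(1+D^{\beta-2})=o(D^{\beta-1})$ as $D\to\infty$.

Take $D=X/2+x$ with $|x|\le1$. As a function of $D$, the first integral has its maximum $\kappa_\beta X^{\beta+1}$ at $X/2$. Expanding around this point gives
$$W\ge\kappa_\beta X^{\beta+1}+\beta(X/2)^{\beta-1}\Bigl(E\bigl(j+\tfrac14+\tfrac{c\tau}2+x\bigr)-x^2+o(1)\Bigr)\tag{5.3}$$
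as $j\to\infty$, uniformly in $y$, $\tau$ and $x$.

*Case 1: $c\tau\le\frac14$.* Choose $x=y-\frac14-\frac{c\tau}2$, so that the argument of $E$ is $j+y$. We have
$$E(j+y)=2\bigl(y-\tfrac14\bigr)^2+\tfrac1{24},\qquad x^2\le2\bigl(y-\tfrac14\bigr)^2+\tfrac1{32}.$$
The bracket in (5.3) is therefore at least $\frac1{96}+o(1)$. Also $X\ge a$.

*Case 2: $c\tau>\frac14$.* Choose $x=0$. The bracket is bounded, while
$$X^{\beta+1}-a^{\beta+1}\ge X^\beta(X-a)\ge\frac{c-1}{4c}X^\beta.$$

In both cases $W\ge\kappa_\beta a^{\beta+1}+1$ for all large $j$, uniformly in $y$ and $\tau$. ∎

### 5.4. A sharp bound on the quadratic cost

In this subsection and the next, $\beta=2$. Then $\overline W_\mu(x)/x$ is the smallest variance of a portion of $\mu$ with mass $x$. Maximizing it is a continuum, one-dimensional version of average-radius multiple packing, which is studied in high dimension in [ZV22]. The even schedule has $\overline W_{\mu_0}(x)=x^3/12$.

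**Proposition 5.5.** *For every schedule $\mu$ and every $x>0$,*
$$\overline W_\mu(x)\le\frac{27}{256}\,x^3.$$
*Equality can hold only if $\mu$ is a translate of $\mu_{3x/4}$.*

*Proof.* By dilation, we may take $x=\frac83$. The claimed bound is then $2$.

*Step 1: Choice of the portion.* Let $y_0$ maximize the continuous periodic function
$$\Gamma(y):=\int_y^{y+1}(\xi(v)-v)\,dv.$$
Define
$$z(v):=\bigl(\xi(y_0+\tfrac83)-\xi(y_0+v)\bigr)_+\quad(v\ge0),\qquad Z:=\int_0^\infty z(v)\,dv.$$
The function $z$ is nonincreasing and vanishes on $[\frac83,\infty)$. Let $\nu$ be the image under $\xi$ of Lebesgue measure on $[y_0,y_0+\frac83]$. Moving $\nu$ to its barycenter gives
$$\overline W_\mu(\tfrac83)\le\int_0^\infty z^2\,dv-\tfrac38Z^2.\tag{5.4}$$

*Step 2: Use of maximality.* We have $z(v)-z(v+1)\le\xi(y_0+v+1)-\xi(y_0+v)$. Hence, for all $y\ge0$,
$$\int_0^y\bigl(z(v)-z(v+1)-1\bigr)\,dv\le\Gamma(y_0+y)-\Gamma(y_0)\le0.\tag{5.5}$$
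Integrate (5.5) in $y$ against the nonnegative measure $-dz$. By Fubini's theorem, the result is $\int_0^\infty z(v)\,(z(v)-z(v+1)-1)\,dv\le0$. Since $z$ vanishes on $[3,\infty)$, this reads
$$\int_0^\infty z^2\,dv\le Z+\int_0^1z(v+1)\bigl(z(v)+z(v+2)\bigr)\,dv.\tag{5.6}$$

*Step 3: The cross term.* Let $\zeta:=z(1)$. For $v\in[0,1]$, monotonicity gives
$$\bigl(\zeta-z(v+1)\bigr)\bigl(z(v)+z(v+2)-\zeta\bigr)\ge0.\tag{5.7}$$
Expanding and integrating over $[0,1]$ shows that the last integral in (5.6) is at most $\zeta Z-\zeta^2\le Z^2/4$. Together with (5.4), this gives
$$\overline W_\mu(\tfrac83)\le Z-\tfrac18Z^2\le2.$$
The case of equality is treated in Appendix B. ∎

### 5.5. Proof of Theorem 5.3

Assumption 3.3 holds with $\beta=2$ and $\gamma=1/(2\sigma^2)$, so $I_0(a)\sim a^3/(24\sigma^2)$. Lemma 4.2 and Proposition 5.5 give
$$\limsup_{a\to\infty}\frac{I^*(a)}{a^3}\le\frac{27}{512\sigma^2}.\tag{5.8}$$

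For the matching lower bound, we show that $\underline W_{\mu_1}(\frac43)\ge\frac14$. Take an interval $[s,t]$ of length $\tau$, and let $d_1\le d_2\le\cdots$ be the distances from the integers to it. As a function of $x$, the cost $W_{\mu_1}(s,t;x)$ interpolates linearly between its values $d_1^2+\dots+d_i^2$ at the integers $i$.

Put $x:=\frac43+c\tau$ and $\tau_0:=2/(3c)$. The condition $c\ge c_0$ is equivalent to $(1-\tau_0)^2\ge\frac12$.

*Case 1: $\tau\le\tau_0$.* Here $x\le2$. Since $d_1+d_2\ge1-\tau$, the Cauchy–Schwarz inequality gives
$$W_{\mu_1}(s,t;x)=d_1^2+(x-1)d_2^2\ge(1-1/x)(1-\tau)^2.$$
The right-hand side is log-concave in $\tau\in[0,\tau_0]$, so it is smallest at an endpoint. Its values there are $\frac14$ and $\frac12(1-\tau_0)^2\ge\frac14$.

*Case 2: $\tau\ge\tau_0$.* Here $x\ge2$. Among any $i\ge2$ integers, two are at least $i-1$ apart. Hence $d_1^2+\dots+d_i^2\ge\frac12(i-1-\tau)_+^2$. This bound is convex in $i$, so
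$$W_{\mu_1}(s,t;x)\ge\tfrac12(x-1-\tau)^2=\tfrac12\bigl(\tfrac13+(c-1)\tau\bigr)^2\ge\tfrac12(1-\tau_0)^2\ge\tfrac14.$$

Dilating by $3a/4$ gives $\underline W_{\mu_{3a/4}}(a)\ge\frac{27}{256}a^3$. By Lemma 4.2, the schedules $\mu_{3a/4}$ attain the bound (5.8).

Finally, suppose that $\mu$ is not a translate of $\mu_{3/4}$. Then $\overline W_\mu(1)<\frac{27}{256}$ by Proposition 5.5. The function $\overline W_\mu$ is upper semicontinuous, being an infimum of continuous functions. Since $\overline W_{\mu^{[a]}}(a+c)=a^3\,\overline W_\mu(1+c/a)$, Lemma 4.2 gives
$$\limsup_{a\to\infty}\frac{I_{\mu^{[a]}}(a)}{a^3}\le\gamma\,\overline W_\mu(1)<\frac{27}{512\sigma^2}.\qquad∎$$

**Remark 5.6.** The bound (5.8) holds for every $c>1$. For $1<c<c_0$, all limit points of $I^*(a)/I_0(a)$ thus lie in $(1,\frac{81}{64}]$, by Theorem 5.2. We have not determined the optimum in this range. Note also that the advantage of blocks concerns the overflow probability only; no claim is made about mean waiting times.

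## 6. Examples

We now turn to the two distributions considered in [DM26].

### 6.1. Laplace unpunctuality

Let $f(x)=\frac1{2b}e^{-|x|/b}$ with $b>0$. A location parameter would not affect (4.2). By Theorem 5.2, even spacing is optimal to leading order. For the one-sided exponential density it is exactly optimal, by Theorem 5.1. Allowing early arrivals destroys this exact optimality.

**Theorem 6.1.** *For Laplace unpunctuality and every $c>1$,*
$$\liminf_{a\to\infty}\bigl(I^*(a)-I_0(a)\bigr)>0.$$
*A positive limiting gain is achieved by schedules whose densities are trigonometric polynomials, and these can be taken within any prescribed uniform distance of $1$.*

The proof is in Appendix C. We modulate the booking rate at a frequency that has no first-order effect on the most likely overflow window. The second-order effect is a nonnegative gain that depends on the position of the window. A second harmonic spreads this gain evenly over all positions.

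### 6.2. Double Pareto unpunctuality

**Proposition 6.2.** *Let $f(x)=\frac\alpha2(1+|x|)^{-\alpha-1}$ with $\alpha>0$, and let $c>1$. Then $I^*(a)\sim I_0(a)\sim\alpha a\log a$ as $a\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,\frac12)$ and put $x:=(1+c\varepsilon)a$. By averaging over a period, any schedule gives mass at least $x$ to some interval of length $x$. Choose a window $(s,t]$ of length $\varepsilon a$ inside this interval. Then $p_{s,t}\ge\varepsilon af(x)$ on the interval. By (4.3), $I^*(a)\le(1+c\varepsilon+o(1))\alpha a\log a$.

For the lower bound, take $\theta:=(1-\varepsilon)\alpha\log a$. Bound the integrand of $\Lambda^{\mu_0}_{0,\tau}(\theta)$ by $\theta$ within distance $\varepsilon a$ of the window, and by $e^\theta p_{0,\tau}$ elsewhere. This gives
$$\Lambda^{\mu_0}_{0,\tau}(\theta)\le\theta(\tau+2\varepsilon a)+\tau e^\theta(\varepsilon a)^{-\alpha}.$$
For large $a$ we have $e^\theta(\varepsilon a)^{-\alpha}\le(c-1)\theta$, and hence $I_0(a)\ge(1-2\varepsilon)\theta a$. Now let $\varepsilon\downarrow0$. ∎

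## Appendix A. Proof of Proposition 4.1

*Step 1: A fixed window.* Let $s<t$ and $g:=\log(1+(e^\theta-1)p_{s,t})$. The map $p\mapsto\log(1+(e^\theta-1)p)$ is $e^{|\theta|}$-Lipschitz on $[0,1]$, and $p_{s,t}$ has total variation at most $2$. Hence $g\circ\xi$ has total variation at most $2e^{|\theta|}$. By independence,
$$\Bigl|\log\mathbb Ee^{n\theta\bar A^{(n)}(s,t]}-n\Lambda^\mu_{s,t}(\theta)\Bigr|=\Bigl|\sum_jg(\xi(j/n))-n\int g(\xi(v))\,dv\Bigr|\le2e^{|\theta|}.\tag{A.1}$$
By (4.1) and dominated convergence, $\Lambda^\mu_{s,t}$ is finite and differentiable. Since $p_{s,t}>0$ on a half-line, Fatou's lemma gives $\Lambda^\mu_{s,t}(\theta)/\theta\to\infty$ as $\theta\to\infty$. Thus $J^\mu_{s,t}(x)$ is finite and attained. By Section 2.1,
$$\tfrac1n\log\mathbb P\bigl(\bar A^{(n)}(s,t]>x\bigr)\to-J^\mu_{s,t}(x).$$
By periodicity, (4.2) may be restricted to $t\in[0,\Delta]$. The lower bound on the overflow probability follows.

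*Step 2: Compactness.* Choose $\theta_0>0$ with $\eta:=c\theta_0-(e^{\theta_0}-1)>0$. By (4.1),
$$\theta_0\bigl(a+c(t-s)\bigr)-\Lambda^\mu_{s,t}(\theta_0)\ge\theta_0a+\eta(t-s)-(e^{\theta_0}-1)\Delta.\tag{A.2}$$
For $\mu_0$ we may let $\Delta\downarrow0$, which gives $I_0(a)\ge\theta_0a>0$.

By (4.1) and the Lipschitz bound, $\Lambda^\mu_{s,t}(\theta)$ is continuous in $(s,t)$. Hence $(s,t,a)\mapsto J^\mu_{s,t}(a+c(t-s))$ is lower semicontinuous on $\{s\le t,\ a>0\}$. It is infinite when $s=t$, and by (A.2) it tends to infinity uniformly as $t-s\to\infty$. Therefore the infimum in (4.2) is attained, and $I_\mu$ is lower semicontinuous.

*Step 3: Upper bound.* Let $\delta$ divide $\Delta$, with $2c\delta<a$. On the overflow event, there are $s<t$ in $\delta\mathbb Z$ with $t\in[0,\Delta]$ and
$$\bar A^{(n)}(s,t]>a-2c\delta+c(t-s).$$
By Chernoff's bound, (A.1) and (A.2), the pairs with $t-s>L$ have total probability at most $Ce^{-n(\eta L-C)}$, where $C$ does not depend on $n$ or $L$. Step 1 applies to the finitely many other pairs. Taking $L$ large, we bound the limit superior by $-I_\mu(a-2c\delta)$. Now let $\delta\downarrow0$ and use lower semicontinuity. ∎

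## Appendix B. The case of equality in Proposition 5.5

Assume $\overline W_\mu(\frac83)=2$. Let $S$ be the support of the measure $d\xi$, and call the components of its complement *gaps*. Let $Y$ be the set of maximizers of $\Gamma$. For every $y_0\in Y$, equality holds throughout the proof of Proposition 5.5. This has three consequences.

**(a)** $Z=4$ and $z(1)=2$.

**(b)** There is $v_0\in[0,1]$ such that $z=2$ on $(v_0,v_0+1)$ and $z=0$ on $(v_0+2,\infty)$. Indeed, take $v_0:=\sup\{v\in[0,1]:z(v+1)=2\}$. On $(v_0,1)$ the first factor in (5.7) is positive, so the second vanishes.

**(c)** The left side of (5.5) vanishes on the support of $-dz$. In particular, $S\cap(y_0,y_0+\frac83)\subset Y$.

By (a), $S$ meets $[y_0+1,y_0+\frac83)$. Iterating (c) and using periodicity, we obtain $S\subset Y$.

By (b), there is a gap of length at least one. Let $(y,y+L)$ be any such gap, and take $y_0=y$. Then $z=2$ on $(0,L]$ and $z<2$ beyond $L$. So $v_0+1\le L$ in (b), and $z$ vanishes beyond $L+1$. Applying (c) at the point $L$ gives $2-\int_L^\infty z\,dv=L$. Hence $4=Z=2L+(2-L)$. It follows that $L=2$ and that $z=0$ on $(2,\infty)$. Thus $\xi$ jumps by $2$ at $y+2$, and a gap of length $L'\ge\frac23$ starts there.

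Suppose that $L'<1$, and apply (b) with $y_0=y+2$. The interval $(y_0+v_0,y_0+v_0+1)$ lies in a gap of length at least one, and hence of length two. This gap starts no earlier than $y_0+\frac23$, so it extends at least to $y_0+\frac83$. Then $z=0$ on $(v_0,v_0+1)$, contradicting (b).

Therefore $L'\ge1$. By induction and periodicity, $\xi$ is a staircase with steps of width and height $2$. That is, $\mu$ is a translate of $\mu_2$. ∎

## Appendix C. Proof of Theorem 6.1

By dilation, we take $b=1$. For a window with midpoint $y$ and half-length $w$, we have $p_{y-w,y+w}(u)=p_w(u-y)$, where
$$p_w(u)=\begin{cases}1-e^{-w}\cosh u,&|u|\le w,\\ e^{-|u|}\sinh w,&|u|\ge w.\end{cases}$$
Define
$$g_{w,\theta}:=\log\bigl(1+(e^\theta-1)p_w\bigr),\quad \Psi(w,\theta):=\theta(a+2cw)-\int g_{w,\theta}\,du,\quad J(w):=\sup_{\theta\ge0}\Psi(w,\theta).$$
Then $I_0(a)=\inf_wJ(w)$. For $\theta>0$ and $|u|\ge w$, we have $g_{w,\theta}(u)=\log(1+e^{R-|u|})$, where $R:=\log((e^\theta-1)\sinh w)$.

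*Step 1: The even schedule.* Put $r:=w-\log\sinh w>0$, so that $R-w=\theta-r+\log(1-e^{-\theta})$. The quantity $\int_{-\infty}^v\log(1+e^x)\,dx-\frac12v_+^2$ increases to $\pi^2/6$ as $v\to\infty$. Splitting the integral at $\pm w$ therefore gives
$$\int g_{w,\theta}\,du\le(\theta-r)_+^2+2w\theta+\frac{\pi^2}3.\tag{C.1}$$
It also gives, as $\theta\to\infty$ and locally uniformly in $w>0$,
$$\int g_{w,\theta}\,du=(\theta-r)^2+2w\theta+\frac{\pi^2}3+\int_{-w}^w\log p_w\,du+o(1).\tag{C.2}$$

Let $\theta_w:=r+a/2+(c-1)w$ and $\psi(w):=cw-\log\sinh w$. By (C.1), for all $w>0$,
$$J(w)\ge\Psi(w,\theta_w)\ge\frac{a^2}4+a\psi(w)-\frac{\pi^2}3.$$
By (C.2) and concavity of $\Psi$ in $\theta$, as $a\to\infty$ and locally uniformly in $(w,x)$,
$$\Psi(w,\theta_w+x)=J(w)-x^2+o(1),\qquad J(w)=\frac{a^2}4+a\psi(w)+O(1).\tag{C.3}$$
The function $\psi$ is strictly convex, with minimum at the point $w^*$ where $\coth w^*=c$. Since $I_0(a)\le J(w^*)$, we conclude that
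$$J(w_a)\le I_0(a)+O(1)\quad\text{implies}\quad w_a\to w^*\qquad(a\to\infty).\tag{C.4}$$

*Step 2: Fourier transforms.* The function $g=g_{w,\theta}$ is even and $C^1$, with $|g'|\le1$. It is concave on $[-w,w]$ and convex on each side of this interval, so $\int|g''|\le4$. For $\omega>0$,
$$\tilde g_{w,\theta}(\omega):=\int g(u)\cos(\omega u)\,du=-\frac1{\omega^2}\int g''(u)\cos(\omega u)\,du,\qquad|\tilde g_{w,\theta}(\omega)|\le\frac4{\omega^2}.\tag{C.5}$$
On $(w,\infty)$, the function $g''$ is the standard logistic density shifted by $R$. The standard logistic law has characteristic function $L(\omega):=\pi\omega/\sinh(\pi\omega)$. On $(-w,w)$, we have $g''\to(\log p_w)''$ uniformly as $\theta\to\infty$. Hence, locally uniformly in $w,\omega>0$,
$$\tilde g_{w,\theta}(\omega)=\frac2{\omega^2}\bigl(N_w(\omega)-L(\omega)\cos(\omega R)\bigr)+o(1),\tag{C.6}$$
where $N_w(\omega):=-\int_0^w(\log p_w)''(u)\cos(\omega u)\,du$.

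*Step 3: Choice of the frequency.* The function $N:=N_{w^*}$ is entire. On $[0,w^*]$, the function $-(\log p_{w^*})''$ is smooth and strictly positive. Integration by parts gives $N(\omega)=C\sin(\omega w^*)/\omega+O(\omega^{-2})$ as $\omega\to\infty$, with $C>0$. So $N$ has a positive zero, and $|N|<L$ on some open interval in $(0,\infty)$.

On this interval, define $\varphi(\omega)\in(0,\pi)$ by $\cos\varphi=N/L$. Then
$$N(2\omega)-L(2\omega)\cos2\varphi(\omega)=N(2\omega)-2N(\omega)^2\,\frac{\tanh(\pi\omega)}{\pi\omega}+L(2\omega).$$
The right-hand side is meromorphic. At $\omega=i$ its last term has a pole and the other terms are regular, so it does not vanish identically. Fix $\omega_0$ in the interval at which it is nonzero, and put $\varphi_0:=\varphi(\omega_0)$. For $j=1,2$, define
$$\Phi_j(x):=\frac2{j^2\omega_0^2}\bigl(N(j\omega_0)-L(j\omega_0)\cos(j\varphi_0+j\omega_0x)\bigr).$$
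By construction, $\Phi_1(0)=0$, $B:=\Phi_1'(0)\ne0$ and $\Phi_2(0)\ne0$. Put $\eta:=B^2/(8\Phi_2(0))$.

*Step 4: The modulated schedule.* Choose $\omega_a\to\omega_0$ such that $\omega_a(a/2+cw^*)\equiv\varphi_0\pmod{2\pi}$. This is possible because the spacing of the solutions tends to zero. For a small fixed $\varepsilon>0$, let $\mu$ be the schedule with density
$$1+\varepsilon\cos(\omega_au)+\varepsilon^2\eta\cos(2\omega_au).$$
Since $g_{w,\theta}$ is even,
$$\theta(a+2cw)-\Lambda^\mu_{y-w,y+w}(\theta)=\Psi(w,\theta)-\varepsilon\cos(\omega_ay)\,\tilde g_{w,\theta}(\omega_a)-\varepsilon^2\eta\cos(2\omega_ay)\,\tilde g_{w,\theta}(2\omega_a).\tag{C.7}$$
Let $(y_a,w_a)$ attain $I_\mu(a)$. By (C.5), the last two terms of (C.7) are bounded, uniformly in $y$, $w$, $\theta$ and large $a$. Hence $J(w_a)\le I_\mu(a)+O(1)\le I_0(a)+O(1)$, and $w_a\to w^*$ by (C.4).

Put $\chi:=\cos(\omega_ay_a)$ and $x:=-\varepsilon\chi B/2$. Evaluate (C.7) at $(y_a,w_a)$ and $\theta=\theta_{w_a}+x$. There $R=a/2+cw^*+x+o(1)$, so (C.6) gives $\tilde g_{w_a,\theta}(j\omega_a)=\Phi_j(x)+o(1)$. Using (C.3) and $J(w_a)\ge I_0(a)$, we obtain
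$$\begin{aligned}I_\mu(a)-I_0(a)&\ge-x^2-\varepsilon\chi\,\Phi_1(x)-\varepsilon^2\eta\,(2\chi^2-1)\,\Phi_2(x)+o(1)\\&=\frac{\varepsilon^2B^2}4\chi^2-\frac{\varepsilon^2B^2}8(2\chi^2-1)+O(\varepsilon^3)+o(1)\\&=\frac{\varepsilon^2B^2}8+O(\varepsilon^3)+o(1).\end{aligned}$$
The term $O(\varepsilon^3)$ is uniform in $a$, and $o(1)$ refers to $a\to\infty$ with $\varepsilon$ fixed. For every sufficiently small $\varepsilon$, the limit inferior is therefore positive. ∎

## References

[ACGX22] V. F. Araman, H. Chen, P. W. Glynn and L. Xia. On a single server queue fed by scheduled traffic with Pareto perturbations. *Queueing Systems* 100, 2022. arXiv:2102.07026.

[BD95] D. D. Botvich and N. G. Duffield. Large deviations, the shape of the loss curve, and economies of scale in large multiplexers. *Queueing Systems* 20, 1995.

[DM26] S. Della Corte and M. Mandjes. Sample-path large deviations for scheduled arrival processes with unpunctuality. arXiv:2607.12666, 2026.

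[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.

[Haj83] B. Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. *Journal of the ACM* 30, 1983.

[Hum82] P. A. Humblet. Determinism minimizes waiting time in queues. Report LIDS-P-1207, MIT, 1982.

[KR08] A. E. Kyprianou and V. Rivero. Special, conjugate and complete scale functions for spectrally negative Lévy processes. *Electronic Journal of Probability* 13, 2008. arXiv:0712.3588.

[LGNS18] C. Lancia, G. Guadagni, S. Ndreca and B. Scoppola. Asymptotics for the late arrivals problem. *Mathematical Methods of Operations Research* 88, 2018. arXiv:1302.1999.

[LLK24] N. Lipscomb, X. Liu and V. G. Kulkarni. Asymptotically optimal appointment scheduling in the presence of patient unpunctuality. arXiv:2412.18215, 2024.

[SSV12] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter, 2012.

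[ZV22] Y. Zhang and S. Vatedka. Multiple packing: lower and upper bounds. arXiv:2211.04406, 2022.
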